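# The Two-Source Resolution Limit of Optimal Sparse Arrays in Measurement-Dependent SNR Regimes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How close can two sources be before no array of $M$ sensors can tell them from one? We answer this for uncorrelated Gaussian sources of equal, known power and unknown directions, with sensors on the half-wavelength grid, known noise power, and bounded total SNR $\rho$. For $L$ snapshots let $n=L\rho^2/(1+\rho)$. When $M$ and $n/\log M$ exceed a constant, the best resolution over all geometries is $\exp(-\Theta(M\log(1+n^2/M)))$. For $n\le\sqrt M$ this is $e^{-\Theta(n^2)}$, although no array can locate a source more accurately than $e^{-O(n)}$. We also give bounds under an aperture constraint, and find the sharp number of snapshots, as $M\to\infty$, at which resolution first becomes possible. A uniform reference array with small satellites attains this threshold at any polynomial aperture. Balanced nested and coprime arrays need at least twice as many snapshots.**

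*Index Terms*—**Array design, measurement-dependent SNR, sparse arrays, statistical resolution limit, super-resolution.**

## I. Introduction

Sparse arrays, such as nested and coprime arrays [1], [2], spread a given number of sensors over a large aperture in order to separate closer sources. Shahsavari and Pal [3] asked whether this advantage survives when the SNR per sensor falls as sensors are added. In this measurement-dependent SNR (MD-SNR) regime, they determined the order of the Cramér-Rao Bound (CRB) on the separation of two sources for every geometry. They found it to be $\Theta(M^2)$ times smaller for nested and coprime arrays than for the Uniform Linear Array (ULA).

The CRB leaves the underlying design question open. It is local, and it can be made arbitrarily small by moving one sensor far away. The analysis in [3] also takes one direction as known. It therefore does not show how fine a resolution is attainable, which geometry attains it, or how many snapshots are needed.

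Earlier work on these questions falls into two groups. The first studies resolution for a given geometry, through the CRB [4], local hypothesis tests [5], [6], or finite-sample guarantees for a particular algorithm [7]. See also [8] for two-point resolution in spectral super-resolution. The second optimizes the measurement for a single parameter. Mahdavifar, Rajamäki and Pal [9] design arrays as codes for one source. For a parameter sent over a wideband Gaussian channel, the optimal mean-square error is exponentially small in the energy, with an exponent found by Burnashev (see [10]). To our knowledge, neither group gives the best two-source resolution over all geometries.

**Our Contributions:** For the model of Section II, Theorem 1 determines this resolution up to a constant in the exponent. The exponent can grow *quadratically* with the number of snapshots, whereas that of localization grows at most linearly. The main difficulty is the converse, which must cover every geometry and every test. Theorem 2 gives the sharp threshold for resolution as $M\to\infty$. It also exhibits a range of snapshot counts in which the ULA resolves sources, while balanced nested and coprime arrays do no better than guessing.

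## II. Problem Formulation and Review of Past Work

### A. Measurement Model

An array is a set $\mathcal D=\{d_1,\dots,d_M\}$ of $M\ge2$ distinct integers. Its aperture is $\max\mathcal D-\min\mathcal D$. Spatial frequencies lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|w|$ is the distance of $w$ from $0$ on $\mathbb T$. Let
$$\mathbf u(w)=M^{-1/2}(e^{jd_iw})_{i\le M},\qquad \mathbf P(w)=\mathbf u(w)\mathbf u(w)^H .$$
We make two assumptions.

- (A1) Two uncorrelated circular Gaussian sources of power $p$, at $w$ and $w+\delta$, are observed in white Gaussian noise of power $\sigma^2$ over $L$ independent snapshots.
- (A2) The powers $p$ and $\sigma^2$ are known. Both $w$ and $\delta$ are unknown.

This is the model of [3], except that $w$ is unknown. After division by $\sigma$, the snapshots satisfy
$$\mathbf y_l\sim\mathcal{CN}\Big(\mathbf 0,\ \mathbf I+\tfrac\rho2\big[\mathbf P(w)+\mathbf P(w+\delta)\big]\Big),\qquad \rho=\frac{2Mp}{\sigma^2}.$$
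The MD-SNR regime is $p/\sigma^2=cM^{-\alpha}$ with $\alpha\ge1$. Our theorems use only its consequence $\rho\le2c$. The letter $C$ denotes positive constants that depend only on $c$ and may change between occurrences. Put
$$n=\frac{L\rho^2}{1+\rho},\qquad \kappa(\rho)=\rho-\log(1+\rho).$$
Then $n/2\le L\kappa(\rho)\le n$, and $x^2\kappa(\rho)\le\kappa(x\rho)\le x\kappa(\rho)$ for $0\le x\le1$.

As in [5], [6], resolving means deciding between one source and two. Define
$$\mathrm{Err}_{\mathcal D}(\delta_0)=\inf_{\text{tests}}\Big[\sup_w\Pr\nolimits_{w,0}(\text{two})+\sup_{w,\ |\delta|\ge\delta_0}\Pr\nolimits_{w,\delta}(\text{one})\Big].$$
The *resolution limit* $\mathrm{Res}(\mathcal D)$ is the infimum of those $\delta_0\in(0,\pi]$ with $\mathrm{Err}_{\mathcal D}(\delta_0)\le1/2$. It equals $\pi$ if there are none.

### B. Review of Estimation Limits in MD-SNR Regimes

In this notation, [3, Theorem 1] gives a CRB of order $1/(nM^2)$ for the ULA and $1/(nM^4)$ for nested and coprime arrays.

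Localization also has a limit that no geometry avoids. We use Fano's inequality in the form
$$\mathrm{KL}(\nu\|\nu')\ge\nu(E)\log\frac1{\nu'(E)}-\log2, \tag{1}$$
valid for probability measures $\nu,\nu'$ and any event $E$. For a single source with $w$ uniform, the data $\mathbf Y$ satisfy $I(w;\mathbf Y)\le L\kappa(\rho)\le n$. By (1), an estimate that lies within $\varepsilon$ of $w$ with probability $1/2$ must have
$$\varepsilon\ge\tfrac\pi4e^{-2n}. \tag{2}$$

## III. Main Result: Scaling of the Optimal Resolution in Low SNR Regimes

**Theorem 1.** Assume (A1), (A2) and $\rho\le2c$, and let
$$\Psi=M\log(1+n^2/M).$$
There is a constant $C$, depending only on $c$, for which the following hold.

(a) If $n\ge1$, every array with $M$ sensors and aperture at most $D$ satisfies
$$\mathrm{Res}(\mathcal D)\ge\max\Big\{e^{-C\Psi},\ \frac1{CDn^{1/4}}\Big\}.$$

(b) If $M\ge C$, $n\ge C\log M$ and $D\ge4M$, some array with $M$ sensors and aperture at most $D$ satisfies
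$$\mathrm{Res}(\mathcal D)\le\max\Big\{e^{-\Psi/C},\ \frac C{Dn^{1/4}}\Big\}.$$

In particular, if $M\ge C$ and $n\ge C\log M$, then $\inf_{\mathcal D}\mathrm{Res}(\mathcal D)=e^{-\Theta(\Psi)}$.

The fourth-root term is the familiar local law (compare [4], [5]). Theorem 1 shows that it can be attained, without ambiguity, up to apertures $e^{\Theta(\Psi)}$ and no further.

### A. A Lower Bound for Every Geometry

We first show that a separation is invisible unless it changes sensor phases that the data help to predict. We then show that $O(n)$ nats of information cannot predict enough phases to expose every separation.

Consider an auxiliary experiment with twice the SNR and twice the snapshots:
$$\mathbf Y=\mathbf X+\mathbf Z,\qquad \mathbf X=\sqrt{2\rho}\,\mathbf u(w)\mathbf s^T .$$
Here $w$ is uniform, $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf I_{2L})$, and $\mathbf Z$ is white, meaning that its entries are i.i.d. $\mathcal{CN}(0,1)$. The three are independent. Writing $\mathbf X_{i\cdot}$ for row $i$, define
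$$\eta_i=\mathbb E\big\|\mathbb E[\mathbf X_{i\cdot}\mid\mathbf Y]\big\|^2,\qquad \Phi(t,\varphi)=\sum_i\eta_i\big(1-\cos(d_it+\varphi)\big).$$
Let $\mathsf H$ be the uniform probability measure on $\mathbb T^2$, and let $\chi_i(t,\varphi)=e^{j(d_it+\varphi)}$.

**Lemma 1.** $\mathrm{Res}(\mathcal D)\ge\pi\,\mathsf H(\Phi\le1/10)$.

*Proof:* Fix $(t,\varphi)$ and put $\psi_i=d_it+\varphi$, $\mathbf C=\mathrm{diag}(\cos\psi_i)$ and $\mathbf S=\mathrm{diag}(\sin\psi_i)$. Comparing entries gives
$$\mathbf C\mathbf P(w)\mathbf C+\mathbf S\mathbf P(w)\mathbf S=\tfrac12\big[\mathbf P(w+t)+\mathbf P(w-t)\big].$$
Split $\mathbf Y=[\mathbf Y_1,\mathbf Y_2]$ and $\mathbf X=[\mathbf X_1,\mathbf X_2]$ into blocks of $L$ columns. With fresh white matrices $\mathbf Z_0,\mathbf Z',\mathbf Z''$, let
$$\mathbf U=\mathbf C\mathbf Y_1+\mathbf S\mathbf Z',\qquad \mathbf V=\mathbf S\mathbf Y_2+\mathbf C\mathbf Z''.$$
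Then $(\mathbf Y_1+\mathbf Z_0)/\sqrt2$ follows our model with $\delta=0$, and $(\mathbf U+\mathbf V)/\sqrt2$ follows it with sources at $w\pm t$. The total variation distance between these two laws is at most
$$\mathrm{TV}(\mathbf Y_1,\mathbf U)+\mathrm{TV}\big((\mathbf U,\mathbf Z_0),(\mathbf U,\mathbf V)\big). \tag{3}$$

Work in the real coordinates $\sqrt2\,\mathrm{Re}$ and $\sqrt2\,\mathrm{Im}$, in which white noise is standard Gaussian. Densities and $L^2$ norms below refer to this measure. Let $f$ be the density of $\mathbf Y_1$. The gradient of $\log f$ is the posterior mean of the signal in these coordinates. Each block contributes $\eta_i/2$ to $\eta_i$, so Jensen's inequality gives
$$\|\nabla_i\sqrt f\|^2\le\eta_i/4,$$
where $\nabla_i$ is the gradient in row $i$.

The density of $\mathbf U$ is $Tf$, where $T$ is the Gaussian noise operator with correlation $\cos\psi_i$ in row $i$. It multiplies a Hermite polynomial of row degrees $k_i$ by $\prod_i(\cos\psi_i)^{k_i}$. For numbers $x_r\in[-1,1]$ we have $1-\prod x_r\le\sum(1-x_r)$. Also $\sqrt{Tf}\ge T\sqrt f$. Expanding $\sqrt f$ in Hermite polynomials therefore gives
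$$1-\langle\sqrt f,\sqrt{Tf}\rangle\le1-\langle\sqrt f,T\sqrt f\rangle\le\sum_i(1-\cos\psi_i)\|\nabla_i\sqrt f\|^2\le\Phi/4 .$$
Hence the first term of (3) is at most $\sqrt{\Phi/2}$.

Next, $\mathbf V$ equals $\mathbf S\mathbf X_2$ plus white noise independent of $(\mathbf X,\mathbf U)$. The Gaussian logarithmic Sobolev inequality [11] states that a density $g$ satisfies $\int g\log g\le2\|\nabla\sqrt g\|^2$. Applying it to $\mathbf V$ given $\mathbf U$ yields
$$\mathrm{KL}\big((\mathbf U,\mathbf V)\,\|\,(\mathbf U,\mathbf Z_0)\big)\le\mathbb E\big\|\mathbb E[\mathbf S\mathbf X_2\mid\mathbf U,\mathbf V]\big\|_F^2\le\tfrac12\sum_i\eta_i\sin^2\psi_i\le\Phi .$$
The middle step holds because $(\mathbf U,\mathbf V)$ is a randomized function of $\mathbf Y$. By Pinsker's inequality, the second term of (3) is also at most $\sqrt{\Phi/2}$.

If $\Phi(t,\varphi)\le1/10$, then (3) is less than $1/2$, so $\mathrm{Res}(\mathcal D)\ge|2t|$. The lemma follows because $\mathsf H(|2t|\le\delta_0)=\delta_0/\pi$. ∎

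The next lemma replaces the vector $\mathbf s$ by a single phase. It uses the Gaussian rounding device from Rietz's proof of Grothendieck's inequality [12].

**Lemma 2.** If $n\ge1$, there are a random point $\theta\in\mathbb T^2$ and an observation $O$ such that
$$J:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta\mid O)\,\|\,\mathsf H\big)\le9n,\qquad \eta_i\le\frac{C_1n}M\lambda_i+\frac1{40M}.$$
Here $\lambda_i=\mathbb E\big|\mathbb E[\chi_i(\theta)\mid O]\big|^2$, and $C_1$ depends only on $c$.

*Proof:* Define the row vector $\boldsymbol\xi=\mathbf u(w)^H\mathbf Y/\sqrt{2L(1+2\rho)}$. Since $\mathbb E[\mathbf X\mid w,\mathbf Y]=\frac{2\rho}{1+2\rho}\mathbf P(w)\mathbf Y$,
$$\eta_i=\frac{n'}M\,\mathbb E\big\|\mathbb E[e^{jd_iw}\boldsymbol\xi\mid\mathbf Y]\big\|^2,\qquad n'=\frac{8L\rho^2}{1+2\rho}\le\min\{8n,4L\rho\}.$$
The variable $G=\|\boldsymbol\xi\|^2$ has mean $1$ and variance $1/(2L)$. Put $G_0=2+1280c$ and $\boldsymbol\xi^\circ=\boldsymbol\xi\,1_{G\le G_0}$. On $\{G>G_0\}$ we have $G\le4(G-1)^2/G_0$, so $2n'\,\mathbb E[G1_{G>G_0}]\le1/40$. Thus
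$$\eta_i\le\frac{2n'}M\,\mathbb E\big\|\mathbb E[e^{jd_iw}\boldsymbol\xi^\circ\mid\mathbf Y]\big\|^2+\frac1{40M}. \tag{4}$$

Take an independent $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I_{2L})$ and set
$$z=\frac{\|\boldsymbol\xi^\circ\|}{\sqrt{G_0}}\cdot\frac{\boldsymbol\xi\mathbf h}{|\boldsymbol\xi\mathbf h|}.$$
Draw $\varphi$ with density $1+\mathrm{Re}(\bar ze^{j\varphi})$ relative to the uniform law, so that $e^{j\varphi}$ has conditional mean $z/2$. Let $\theta=(w,\varphi)$ and $O=(\mathbf Y,\mathbf h)$. The density of $\varphi$ is at most $2$, so
$$J\le I(w;\mathbf Y)+\log2\le n'+\log2\le9n .$$

Finally, $\mathbb E_{\mathbf h}[z\bar h_l]=\frac12\sqrt{\pi/G_0}\ \xi^\circ_l$. Bessel's inequality for the orthonormal functions $h_l$ gives
$$\lambda_i\ge\frac\pi{16G_0}\,\mathbb E\big\|\mathbb E[e^{jd_iw}\boldsymbol\xi^\circ\mid\mathbf Y]\big\|^2 .$$
Substituting this in (4) completes the proof. ∎

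The third lemma is a relative of Chang's lemma on large Fourier coefficients and of its entropy proof [13], [14].

**Lemma 3.** For each integer $k\ge0$ there is a probability measure $\nu$ on $\mathbb T^2$ with
$$\mathrm{KL}(\nu\|\mathsf H)\le kJ,\qquad \int(1-\mathrm{Re}\,\chi_i)\,d\nu\le\frac1{1+k\lambda_i}\quad\text{for all }i.$$

*Proof:* Take independent copies $(\theta_r,O_r)_{r\le k}$ of $(\theta,O)$ and an independent $x\sim\mathsf H$. Observe $\mathcal O=(x+\theta_r,O_r)_{r\le k}$. Let $x'$ be a fresh sample from the posterior of $x$, and let $\nu$ be the law of $x'-x$. Data processing and conditional independence give
$$\mathrm{KL}(\nu\|\mathsf H)\le I(x;x')\le I(x;\mathcal O)\le kJ .$$

The integral in the lemma equals $1-\mathbb E|\mathbb E[\chi_i(x)\mid\mathcal O]|^2$, which is the minimum mean-square error for $\chi_i(x)$. We may assume $k\lambda_i>0$. Put $W_r=\chi_i(\theta_r)\overline{\mathbb E[\chi_i(\theta_r)\mid O_r]}$. Then $\chi_i(x)\sum_rW_r$ is a function of $\mathcal O$, and $\mathbb EW_r=\mathbb E|W_r|^2=\lambda_i$. The best multiple of this statistic has mean-square error
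$$\frac{1-\lambda_i}{1-\lambda_i+k\lambda_i}\le\frac1{1+k\lambda_i}.\qquad∎$$

*Proof of Theorem 1(a):* Let $\Phi_1=\frac{C_1n}M\sum_i\lambda_i(1-\mathrm{Re}\,\chi_i)$. Lemma 2 gives $\Phi\le\Phi_1+1/20$. By Lemma 1, the first bound follows once we show
$$\mathsf H(\Phi_1\le1/20)\ge e^{-C\Psi}. \tag{5}$$
Since $\lambda_i\le1$, Lemma 3 gives $\int\Phi_1\,d\nu\le C_1n/(k+1)$. Markov's inequality and (1) then give
$$\mathsf H\Big(\Phi_1\le\frac{2C_1n}{k+1}\Big)\ge\tfrac14e^{-18kn}. \tag{6}$$
If $n^2\le M$, take $k=\lceil40C_1n\rceil$. This proves (5), because $\Psi\ge n^2\log2$.

If $n^2>M$, take $k=\lfloor M/n\rfloor$. The map $F=\big(\sqrt{C_1n\lambda_i/(2M)}\,\chi_i\big)_{i\le M}$ satisfies
$$\Phi_1(x-x')=\|F(x)-F(x')\|^2 .$$
By (6), it sends a set of measure at least $e^{-CM}$ into a ball of radius $Cn/\sqrt M$ in $\mathbb C^M$. Cover this ball by $(Cn/\sqrt M)^{2M}$ balls of diameter $20^{-1/2}$. One of them has a preimage of measure at least $e^{-C\Psi}$. Translating that preimage so that it contains $0$ proves (5).

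For the aperture bound, compare one source at $w$ with two at $w\pm t$. Their covariances differ by a matrix $\mathbf E$ with
$$\|\mathbf E\|_F^2=\frac{\rho^2}{M^2}\sum_{i,i'}\big(1-\cos((d_i-d_{i'})t)\big)^2\le\frac{\rho^2(Dt)^4}4 .$$
Both covariances dominate $\mathbf I$, so the divergence is at most $L\|\mathbf E\|_F^2$. Take $t=1/(CDn^{1/4})$ and apply Pinsker's inequality. ∎

### B. An Array That Attains the Bound

The array has a *reference* of $M_0$ consecutive sensors. It also has $m$ disjoint *satellites*, each of $N\le M_0$ consecutive sensors, starting at positions $q_1,\dots,q_m$. The reference finds a coarse direction. The test then measures the total energy of the reference-to-satellite correlations, without estimating their phases.

Averaging fringe power is standard in interferometry [15]. It is also classical that detection in $m$ dimensions needs energy of order only $\sqrt m$ [16]. We combine these facts with offsets that form a code, in the spirit of [9].

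Write $A_k(x)=|k^{-1}\sum_{r=0}^{k-1}e^{jrx}|$. For a universal $c_0\in(0,1)$ and $|x|\le\pi$,
$$A_k(x)^2\ge1-\frac{k^2x^2}{12},\qquad A_k(x)\le\frac\pi{k|x|},\qquad A_k(x)\le1-c_0\min\{1,k^2x^2\}, \tag{7}$$
where the last bound requires $k\ge2$.

**Lemma 4 (pointing).** Suppose one source of total SNR $\rho$ is at $w$. Let $0<\zeta\le c_0/2$, $\rho_0=\rho M_0/M$ and $n_1=L_1\kappa(\rho_0)$. From $L_1$ snapshots of the reference, and without knowing $\rho$, one can form $\hat w$ with
$$\Pr\big(M_0|\hat w-w|>\sqrt{2\zeta/c_0}\big)\le Ce^{-n_1\zeta^2/C}+CM\zeta^{-1/2}e^{-(1-C\zeta)n_1}.$$

*Proof:* We may assume $n_1\zeta^2\ge1$. Let $\hat w$ maximize the sample beam power over a uniform grid of $\lceil2\pi M_0/\sqrt\zeta\rceil$ points. At a point $\omega$, this power is an average of $L_1$ independent exponential variables of mean $1+\rho_0A_{M_0}(\omega-w)^2$. Such an average exceeds $1+x$ times its mean with probability at most $e^{-L_1\kappa(x)}$. It falls below $1-x$ times its mean with probability at most $e^{-L_1x^2/2}$.

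Compare all beam powers with the level $1+(1-\zeta)\rho_0$, and put $x=M_0|\omega-w|$. By (7):

- The nearest grid point falls below the level with probability at most $e^{-n_1\zeta^2/C}$.
- A point with $\sqrt{2\zeta/c_0}<x\le\pi/\sqrt\zeta$ exceeds it with probability at most $\exp(-n_1\min\{1,x^4\}/C)$. These probabilities sum to at most $Ce^{-n_1\zeta^2/C}$.
- A point with $x>\pi/\sqrt\zeta$ has $A_{M_0}^2\le\zeta$. It exceeds the level with probability at most $\exp\big(-L_1\kappa\big(\frac{(1-2\zeta)\rho_0}{1+\zeta\rho_0}\big)\big)\le e^{-(1-C\zeta)n_1}$.

A union bound finishes the proof. ∎

**Lemma 5 (energy test).** Fix $\hat w$ and $0<\gamma<1/2$. Put $E_0=\rho^2M_0mN/M^2$, $n_2=L_2E_0$ and
$$B(\delta)=\min\Big\{A_{M_0}(\delta),\ \Big|\frac1m\sum_re^{jq_r\delta}\Big|\Big\}.$$
There is a test on $2L_2$ snapshots that errs with probability at most $C\gamma^{-2}(n_2^{-1}+mn_2^{-2})$ in each of these cases:

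1. There is one source, of total SNR in $[(1-\gamma/8)\rho,2c]$, and $M_0|\hat w-w|\le\sqrt\gamma$.
2. There are two sources as in (A1), and $B(\delta)\le1-2\gamma$.

*Proof:* Steer a unit-norm beam to $\hat w$ on the reference and on each satellite. Call the outputs $x\in\mathbb C$ and $\mathbf z\in\mathbb C^m$, and let $\mathbf v=\mathbb E[\mathbf z\bar x]$. Direct calculation gives
$$\|\mathbf v\|^2=\frac{E_0}{4m}\sum_r\big|g_1+g_2e^{jq_r\delta}\big|^2,$$
where $|g_1|$ and $|g_2|$ are the values of $A_{M_0}A_N$ at $w-\hat w$ and $w+\delta-\hat w$.

We have $|g_1|,|g_2|\le1$. The Gram matrix of the two reference steering vectors also gives $|g_1|^2+|g_2|^2\le1+A_{M_0}(\delta)$. Hence in case 2,
$$\|\mathbf v\|^2\le\tfrac12E_0(1+B(\delta))\le(1-\gamma)E_0 .$$
In case 1, (7) gives $\|\mathbf v\|^2\ge(1-\gamma/8)^2(1-\gamma/6)E_0\ge(1-\gamma/2)E_0$.

Let $\hat{\mathbf v}_1,\hat{\mathbf v}_2$ be the averages of $\mathbf z\bar x$ over the two halves of the snapshots. The covariance of $\mathbf z\bar x$ is $\mathbb E|x|^2\,\mathbb E[\mathbf z\mathbf z^H]$, which has norm at most $C$. So $\mathrm{Re}(\hat{\mathbf v}_1^H\hat{\mathbf v}_2)$ has mean $\|\mathbf v\|^2$ and variance at most $C(\|\mathbf v\|^2/L_2+m/L_2^2)$. Declare two sources when it is below $(1-3\gamma/4)E_0$, and apply Chebyshev's inequality. ∎

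**Lemma 6 (offsets).** There is a universal $\gamma_0\in(0,1/14)$ with the following property. Suppose $\gamma\le\gamma_0$, and $m,K$ are integers with $24\le m\le K\le\gamma^{-m/12}$. Then there are distinct $k_1,\dots,k_m\in\{0,\dots,K-1\}$ such that the offsets $q_r=Nk_r$ give
$$B(\delta)\le1-2\gamma\quad\text{whenever }|\delta|\ge\frac{2\pi}{NK}.$$

*Proof:* Put $a=\max\{6,\sqrt{2/c_0}\}\sqrt\gamma$, and choose $\gamma_0$ so that $12a\le\gamma^{1/3}$. If $N|\delta|>a$, then (7) gives $A_{M_0}(\delta)\le1-2\gamma$. It remains to treat $x=N|\delta|\in[2\pi/K,a]$.

Draw the $k_r$ uniformly without replacement, and fix $x$. Suppose $|m^{-1}\sum_re^{jk_rx}|\ge1-3\gamma$. By Markov's inequality, at least half of the points $k_rx$ are within $\pi\sqrt{3\gamma}\le a$ of the argument of this sum. They therefore lie in one of at most $7/a$ fixed arcs of length $4a$.

Each such arc contains $kx$ for at most $(Kx/(2\pi)+2)(4a/x+1)\le3aK$ values of $k$. The event thus has probability at most
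$$(7/a)\,2^m(3a)^{m/2}\le(7/a)\gamma^{m/6}.$$
The average is $K$-Lipschitz in $x$, so it suffices to exclude this event on a $\gamma/K$-net of at most $2Ka/\gamma$ points. The total probability is at most $14K\gamma^{m/6-1}\le14\gamma<1$. ∎

*Proof of Theorem 1(b):* Let $C_*$ be a large constant and put $x=n/(C_*\sqrt M)$. Define
$$m=\big\lfloor M\min\{1,x^2\}/4\big\rfloor,\qquad \gamma_1=\gamma_0\min\{1,x^{-1/4}\},\qquad \gamma_2=\sqrt{C_*/n}.$$
When $M$ and $n/\log M$ are large enough in terms of $C_*$, we have $m\ge24$ and
$$\frac m{(n\gamma_1)^2}\le\frac1{(C_*\gamma_0)^2},\qquad n\gamma_1^2\ge C_*\log\frac M{\gamma_1},\qquad D_*:=\lfloor\gamma_1^{-m/12}\rfloor\ge\max\{4M,e^{\Psi/C}\}. \tag{8}$$
Replacing $D$ by $\min\{D,D_*\}$, it suffices to achieve resolution $C/(Dn^{1/4})$ for $4M\le D\le D_*$.

Set $M_0=\lfloor M/4\rfloor$, $N=\lfloor M/(4m)\rfloor$, $K=\lfloor D/(2N)\rfloor$ and $q=\lfloor NK/2\rfloor$. Then $m\le K\le D_*$ and $NK\ge D/4$. Place the sensors as follows:

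- the reference on $\{-M_0,\dots,-1\}$;
- a first group of $m$ satellites of size $N$, given by Lemma 6 with $\gamma=\gamma_1$;
- a second group of two satellites of size $M_0$, starting at $NK$ and $NK+q$.

These blocks are disjoint, use at most $M$ sensors, and span at most $D$. Put any remaining sensors at unused positions within the allowed aperture, and ignore them.

For $|\delta|\ge2\pi/(NK)$, the first group has $B(\delta)\le1-2\gamma_1$. For smaller $|\delta|$ we have $q|\delta|\le\pi$, and the second group has
$$B(\delta)\le\cos(q\delta/2)\le1-\frac{q^2\delta^2}{2\pi^2}.$$
This is at most $1-2\gamma_2$ once $|\delta|\ge C/(Dn^{1/4})$.

Take $L_1=L_2=\lfloor L/3\rfloor$, noting that $L\ge n/(2c)$ is large. Apply Lemma 4 with $\zeta=c_0\gamma_2/2$. This accuracy serves both groups, since $\gamma_2\le\gamma_1$. On the other snapshots, apply Lemma 5 to the two groups with $\gamma_1$ and $\gamma_2$ respectively. Declare two sources if either test does.

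In each application, $n_1$ and $n_2$ are at least $n$ times a constant independent of $C_*$. By (8), each error probability is below $1/20$ when $C_*$, and then $n/\log M$, are large enough. ∎

The exponent does not depend on knowing the power of the single source.

**Corollary 1.** If $M\ge C$, $n\ge C\log M$ and the aperture is unrestricted, resolution $e^{-\Psi/C}$ remains achievable when the single source may have any total SNR $\rho'\in[0,2c]$.

*Proof:* Take $D=D_*$ and use only the first group. Lemmas 4–6 distinguish pairs with $|\delta|\ge8\pi/D_*$ from single sources with $\rho'\ge(1-\gamma_1/8)\rho$.

For smaller $\rho'$, the reference covariances under the two hypotheses differ by a matrix of rank at most three and trace at least $\rho\gamma_1/C$. Their Frobenius distance is therefore at least some $s=\rho\gamma_1/C$. Both families have $s/10$-nets of size $(M/\gamma_1)^C$.

Compare two net points by projecting the sample covariance on their difference and choosing the nearer one. If the truth is within $s/10$ of one of them, Bernstein's inequality bounds the error by $2e^{-n\gamma_1^2/C}$. Declare two sources only if the energy test does so and some two-source net point beats all the one-source net points. A union bound and (8) control the added error. ∎

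*Remark:* For large $M$ and $C\log M\le n\le\sqrt M$, the optimal resolution is $e^{-\Theta(n^2)}$. By (2), an array can thus establish that there are two sources at separations far below the accuracy to which it can locate even one.

## IV. The Resolution Threshold of ULA, Nested and Coprime Arrays

The condition $n\ge C\log M$ reflects a sharp transition. To state it, recall the nested array
$$\{1,\dots,N_1\}\cup\{k(N_1+1):1\le k\le N_2\}$$
and, for coprime $N_1,N_2$, the coprime array
$$\{kN_1:1\le k\le2N_2\}\cup\{kN_2:1\le k<N_1\}.$$
Each is a disjoint union of two arithmetic progressions. Let $\mu$ be the fraction of sensors in the larger one, and assume that $\mu$ stays bounded away from $1$.

**Theorem 2.** Assume (A1), (A2) and $\rho\le2c$. Fix $\varepsilon\in(0,1)$ and let $M\to\infty$.

(a) If $L\kappa(\rho)\le(1-\varepsilon)\log M$, then $\mathrm{Err}_{\mathcal D}(\delta_0)\to1$ for every sequence of arrays and every fixed $\delta_0<\pi$.

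(b) If $L\kappa(\rho)\ge(1+\varepsilon)\log M$, the ULA has $\mathrm{Err}_{\mathcal D}(1/M)\to0$. Moreover, if $D\ge4M$ and $\log D=o(\log^2M)$, there are arrays of aperture at most $D$ with $\mathrm{Err}_{\mathcal D}(8\pi/D)\to0$.

(c) For nested and coprime arrays, the conclusion of (a) holds whenever
$$L\kappa(\rho)\le(2-\varepsilon)\log M\quad\text{and}\quad L\kappa(\mu\rho)\le(1-\varepsilon)\log M .$$

*Proof:* Parts (a) and (c) use the truncated second-moment method familiar from spiked models (see, for example, [17]).

*(a)* Let $Q$ be the law of pure noise, $P_w$ the one-source law, and $\ell_w=dP_w/dQ$. Under $P_w$, the variable $\log\ell_w$ has mean $\Lambda=L\kappa(\rho)$ and variance $L\rho^2=O(\log M)$. Put $\tau=(\log M)^{2/3}$ and
$$\tilde\ell_w=\ell_w1\{\log\ell_w\le\Lambda+\tau\}.$$
Then $\mathbb E_Q\tilde\ell_w\to1$. With $b=|\mathbf u(w)^H\mathbf u(w')|^2$, the truncation and a Gaussian integral give
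$$\mathbb E_Q[\tilde\ell_w\tilde\ell_{w'}]\le e^{\Lambda+\tau},\qquad \mathbb E_Q[\tilde\ell_w\tilde\ell_{w'}]\le(1-\rho^2b)^{-L}\ \text{ if }\rho^2b<1. \tag{9}$$

Let $w,w'$ be independent and uniform on a fixed arc. Parseval's identity gives $\mathbb Eb=O(1/M)$, so $b>(\log M)^{-2}$ has probability at most $M^{-1+o(1)}$. Use the first bound of (9) on this event and the second elsewhere. The second moment of $\mathbb E_w\tilde\ell_w$ is then at most $1+o(1)$. Consequently
$$\mathrm{TV}(\mathbb E_wP_w,Q)\to0. \tag{10}$$

Now take independent data sets $\mathbf Y,\mathbf Y'$ from two such mixtures, on arcs at distance at least $\delta_0$. Then $(\mathbf Y+\mathbf Y')/\sqrt2$ is a mixture of two-source models with $|\delta|\ge\delta_0$. By (10), it too approaches $Q$ in total variation. This proves (a).

*(b)* Fix a small $\beta>0$. Let $M_0=\lceil(1-\beta)M\rceil$, $L_1=\lfloor(1-\beta)L\rfloor$ and $L_2=\lfloor\beta L/2\rfloor$. For large $M$,
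$$n_1\ge(1-\beta)^4L\kappa(\rho)\ge(1+\varepsilon/2)\log M .$$
The error in Lemma 4 therefore tends to zero for every sufficiently small fixed $\zeta$.

For the ULA, use the remaining sensors as one satellite. By (7), $B(\delta)\le1-c_0/4$ for $|\delta|\ge1/M$, and Lemma 5 applies with $\gamma=c_0/8$.

For aperture $D$, use one group of satellites with
$$m=\lceil12\log D\rceil,\qquad N=\lfloor(M-M_0)/m\rfloor,\qquad K=\lfloor D/(2N)\rfloor,\qquad \gamma=\gamma_0,$$
placed as in the proof of Theorem 1(b). Lemma 6 covers all $|\delta|\ge8\pi/D$. The error in Lemma 5 is $O(1/n+\log D/n^2)=o(1)$.

*(c)* It suffices to prove (10). Let the two progressions have sizes $M_1,M_2$ and steps $s_1\le s_2$. The steps are coprime, and $M_1,M_2,s_2$ are all of order $M$. Put
$$\mathcal A_i=\{t:A_{M_i}(s_it)>1/\log M\}.$$
By (7), $t\in\mathcal A_i$ implies $|s_it|\le a$, where $a=O(\log M/M)$. So $\mathcal A_i$ has measure at most $M^{-1+o(1)}$.

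The set $\mathcal A_2$ lies within $a/s_2$ of the points $2\pi k/s_2$. Multiplication by $s_1$ permutes these points, so only $O(as_2+1)$ of their neighborhoods meet $\mathcal A_1$. Hence $\mathcal A_1\cap\mathcal A_2$ has measure at most $M^{-2+o(1)}$.

Let $\ell_w^{(i)}$ be the likelihood ratio of progression $i$ alone, and let $\Lambda_1=L\kappa(\mu\rho)$. Add to the truncation the conditions $\log\ell^{(i)}_w\le\Lambda_1+\tau$ for $i=1,2$. We still have $\mathbb E_Q\tilde\ell_w\to1$. By (9), differences $w-w'$ outside $\mathcal A_1\cup\mathcal A_2$ contribute at most $1+o(1)$ to the second moment. Those in $\mathcal A_1\cap\mathcal A_2$ contribute $o(1)$.

Suppose $w-w'\in\mathcal A_1\setminus\mathcal A_2$. The remaining case is symmetric. Put
$$W=\tilde\ell_w1\{\log\ell_{w'}^{(1)}\le\Lambda_1+\tau\},$$
so that $\mathbb E_Q[\tilde\ell_w\tilde\ell_{w'}]\le\mathbb E_{P_{w'}}W$. Move the second block of $\mathbf u(w')$ by $O(1/\log M)$, keeping its norm, to make it orthogonal to the second block of $\mathbf u(w)$. Call the resulting data law $P''$.

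The variable $W$ depends on progression 2 only through its projection on the second block of $\mathbf u(w)$. Under $P''$, that projection is white noise independent of progression 1. Therefore
$$\mathbb E_{P''}W=\mathbb E_Q[\ell^{(1)}_{w'}W]\le e^{\Lambda_1+\tau}.$$

The covariances of $P_{w'}$ and $P''$ differ by $O(\rho/\log M)$ in Frobenius norm. If $1+e_i$ are the eigenvalues of the first relative to the second, then for fixed $r>1$,
$$\mathbb E_{P''}\Big(\frac{dP_{w'}}{dP''}\Big)^r=\prod_i\Big[\frac{(1+e_i)^{1-r}}{1-(r-1)e_i}\Big]^L=e^{O(L\rho^2/\log^2M)}\to1 .$$
Apply Hölder's inequality with exponent $1+\varepsilon/4$ on $W$, and use $W\le e^{\Lambda+\tau}$. This gives
$$\mathbb E_{P_{w'}}W\le(1+o(1))\,e^{\Lambda_1+\tau+\varepsilon(\Lambda+\tau)/4}\le M^{1-\varepsilon/2+o(1)}.$$
These differences thus contribute $o(1)$, and (10) follows. ∎

*Remark:* For balanced arrays ($\mu\to1/2$), the first condition in (c) implies the second, with a smaller $\varepsilon$. When $\alpha>1$, the same holds for every $\mu\le1/\sqrt2$, because $\kappa(\mu\rho)\sim\mu^2\kappa(\rho)$. For these arrays, consider the window
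$$(1+\varepsilon)\log M\le L\kappa(\rho)\le(2-\varepsilon)\log M .$$
Their CRB is $\Theta(M^2)$ times smaller than that of the ULA. Yet they cannot tell one source from two, while the ULA resolves separations of $1/M$. A large aperture is not itself the cause: in the same window, the reference-and-satellite array resolves separations of $M^{-k}$ for any fixed $k$.

## V. Conclusion

For two equal-power Gaussian sources with unknown directions and bounded total SNR, the best resolution of $M$ sensors on the half-wavelength grid is $\exp(-\Theta(M\log(1+n^2/M)))$, once $M$ and $n/\log M$ exceed a constant. With known powers and $M\to\infty$, resolution becomes possible at $L\kappa(\rho)\sim\log M$. Any polynomial gain in resolution over the ULA is available at that threshold, but balanced nested and coprime arrays do not reach it. We have not optimized the constants in Theorem 1, and all results assume an exactly calibrated, narrowband, far-field model.
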